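\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Leb}{\operatorname{Leb}}

\begin{document}

\title{Additive and Recursive Optimal Control of McKean--Vlasov Type:
Exact Purification under Nondegenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask when a control problem of McKean--Vlasov type has an
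optimal control in the ordinary (strict) sense. We first prove an exact
purification theorem for integrable Borel coefficients. If the diffusion
matrix, which may be controlled, is nondegenerate, then the joint law of state
and control under any relaxed control is reproduced exactly, at almost every
time, by a strict feedback depending on one random label drawn at time zero.
The same holds for an uncontrolled degenerate diffusion matrix if the control
moves the drift within its range. Under either condition, McKean--Vlasov
problems with continuous additive costs of quadratic growth therefore have
strict optimal controls without any convexity assumption. Next, we treat
recursive costs given by a scalar backward stochastic differential equation
(BSDE for short) whose Lipschitz generator depends on the law of $(X,Y)$. We
obtain a strict optimal control when the diffusion is nondegenerate and a
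Filippov--Roxin condition holds in the control variable; its epigraph form
suffices if the generator is monotone in the law of $Y$. For an uncontrolled
diffusion, no convexity in $Z$ is involved. Examples show that in the recursive
case the condition on the control cannot be dropped, and that general
dependence on the law of $Z$ cannot be allowed. Both existence theorems concern
the weak formulation, with a compact control set, Lipschitz dynamics and no
common noise.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 93E20, 49J55, 60H10, 35Q84.

\noindent\textbf{Key words:} Existence of optimal controls, Extreme points,
Fokker--Planck equation, Forward-backward McKean--Vlasov equations,
Purification, Relaxed controls.

\tableofcontents

\section{Introduction}\label{sec1}

The general method for finding an optimal stochastic control has two steps (see
El Karoui, Nguyen and Jeanblanc \cite{ENJ}, Haussmann and Lepeltier \cite{HL}).
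Compactness gives a \emph{relaxed} optimum, which uses a probability on the
control set at each instant. The Filippov--Roxin convexity condition then
allows this probability to be replaced by a point, giving a \emph{strict}
control. For nondegenerate Markov problems convexity can be avoided, since one
may select a minimizer in the Hamilton--Jacobi--Bellman (HJB for short)
equation; see Krylov \cite{Kry}.

For problems of McKean--Vlasov type such a selection is not enough. Another
minimizer produces another flow of laws, and so changes the coefficients from
which it was computed. The general existence results of Lacker \cite{L17},
Bahlali, Mezerdi and Mezerdi \cite{BMM} and Djete, Possama\"{\i} and Tan
\cite{DPT} yield relaxed controls, and strict ones under convexity. Carmona and
Delarue \cite{CD} construct strict optimal controls for linear dynamics and
convex costs. Without convexity, the chattering lemma reproduces a relaxed flow
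only approximately. The mimicking theorems of Gy\"{o}ngy \cite{Gy} and Brunick
and Shreve \cite{BS} are exact, but they average the coefficients, and the
averages need not come from any control.

Recursive costs of McKean--Vlasov type rest on the mean-field BSDEs studied by
Buckdahn, Li and Peng \cite{BLP}. Our starting point is the work of Zhang
\cite{Z}, who considers a compact control set and a Lipschitz generator
depending on the law of the backward variables. There an optimal control for
the general problem is obtained only from a verification theorem, which assumes
a smooth solution of the HJB equation and a solvable closed-loop system. The
additional obstacle to existence is the process $Z$, which is only bounded in
$L^2$ along a minimizing sequence. Even without law dependence, Bahlali,
Gherbal and Mezerdi \cite{BGM} take the generator independent of $z$. Buckdahn,
Labed, Rainer and Tamer \cite{BLRT} use a regularized HJB equation and a
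convexity hypothesis in which $z$ varies along with the control; see also
\cite{BKMM}. When the generator depends on the law of $Y$, restarting the system
from its current state changes that law, so this route is not available. For
the related failure of the flow property, see Huang \cite{Hu}.

Our aim is to remove the oscillations of a minimizing sequence \emph{exactly},
without changing the limiting flow of laws. The main points are as follows.

\begin{itemize}
\item Suppose that the diffusion matrix is invertible, or that it is
uncontrolled and the control moves the drift within its range. Then every
relaxed flow with integrable coefficients is the flow of a weak solution driven
by a strict feedback $u_t=\mathbf u(t,X_t,\gamma)$, where $\gamma$ is drawn at
time zero (Theorem \ref{pur}). The coefficients need only be Borel. The
classical purification theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}
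preserves finitely many integrals. Here the whole law of $(X_t,u_t)$ is
preserved for almost every $t$.

\item Under the same nondegeneracy, McKean--Vlasov problems with Lipschitz
dynamics, a compact control set and continuous additive costs of quadratic
growth have strict optimal controls in the weak formulation (Theorem
\ref{add}). No convexity is assumed, and the control set may be finite.

\item For Lipschitz recursive costs depending on the law of $(X,Y)$, we regard
$Z$ as a second control. If $X$ is nondegenerate, an oscillation of $Z$ that is
not induced by the diffusion coefficient makes the \emph{pair} $(X,Y)$
nondegenerate, and can therefore be purified. This gives a strict optimal
control in the weak formulation under the Filippov--Roxin condition (A4)
(Theorem \ref{rec}). If the diffusion is nondegenerate and uncontrolled, an
optimal relaxed control exists with no convexity or monotonicity at all
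(Corollary \ref{rel}).

\item The recursive theorem fails if (A4) is dropped, and also if the generator
may depend on the law of $Z$ (Examples \ref{ex1} and \ref{ex2}).
\end{itemize}

The proof describes the extreme points of a cone of occupation measures and
applies Choquet's theorem. For an uncontrolled nondegenerate diffusion matrix,
the link between extreme occupation measures and non-randomized Markov controls
goes back to Borkar and Ghosh \cite{BG}; see also \cite{ABG}. Our contribution
is Proposition \ref{key}, which allows a controlled diffusion matrix that is
merely measurable and may degenerate on an arbitrary set. This generality is
needed for the pair $(X,Y)$. We split a non-pure solution by means of a
nonlinear parabolic equation, and use a weak-type singular integral estimate to
show that the splitting survives in the limit. The idea of extracting strong
convergence from a weak-type estimate is borrowed from Allard \cite{Al} and De
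Philippis and Rindler \cite{DR}.

Section \ref{sec2} formulates the control problems. Section \ref{sec3} proves
the purification theorem, and Section \ref{sec4} the existence theorems.
Section \ref{sec5} lists what remains open. The auxiliary results are proved in
the Appendix. We use the following notations.

\begin{itemize}
\item $\PP_\xi$ is the law of $\xi$ and $\|\xi\|_2$ its $L^2$ norm.
$\mathcal P_2(\R^n)$ is the set of probabilities with finite second moment, with
the Wasserstein distance $\mathcal W_2$. Narrow and vague convergence refer to
bounded and to compactly supported continuous test functions, respectively.

\item $\mathbb S^D_+$ is the set of nonnegative symmetric $D\times D$ matrices.
The symbols $\nabla$ and $\dv$ act on space variables,
$\alpha:\nabla^2\varphi=\sum\alpha_{il}\partial_i\partial_l\varphi$ and
$\nabla^2:\alpha=\sum\partial_i\partial_l\alpha_{il}$.

\item $\Leb$ is Lebesgue measure. The constant $C$ may change from line to line.
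\end{itemize}

\section{Controlled Systems of McKean--Vlasov Type}\label{sec2}

Fix $T>0$, a compact metric space $U$ and $\mu_0\in\mathcal P_2(\R^n)$.

\begin{definition}
An admissible control consists of a filtered probability space satisfying the
usual conditions, a $d$-dimensional $(\F_t)$-Brownian motion $W$, an
$\F_0$-measurable $\xi$ with law $\mu_0$, and a progressively measurable
$U$-valued process $u$. We denote it simply by $u$.
\end{definition}

Thus all admissible controls are strict. The controlled system is
\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
\dd X_t&=b(t,X_t,\PP_{X_t},u_t)\,\dd t+\sigma(t,X_t,\PP_{X_t},u_t)\,\dd W_t,\\
\dd Y_t&=-f(t,X_t,Y_t,Z_t,\PP_{(X_t,Y_t)},u_t)\,\dd t+Z_t\cdot\dd W_t+\dd N_t,\\
X_0&=\xi,\qquad Y_T=\Phi(X_T,\PP_{X_T}).
\end{aligned}\right.
\end{equation}
As usual for a general filtration (see \cite{EH,BLRT}), the solution includes a
square integrable c\`adl\`ag martingale $N$, orthogonal to $W$, with $N_0=0$. We
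require $\E[\sup_t|Y_t|^2+\int_0^T|Z_t|^2\dd t]<\infty$, and we assume:

\begin{enumerate}
\item[\textbf{(A1)}] The map
$(b,\sigma):[0,T]\times\R^n\times\mathcal P_2(\R^n)\times U\to
\R^n\times\R^{n\times d}$ is continuous, and Lipschitz in $(x,\mu)$ uniformly in
$(t,u)$.

\item[\textbf{(A2)}] The map
$f:[0,T]\times\R^n\times\R\times\R^d\times\mathcal P_2(\R^{n+1})\times U\to\R$
is continuous, and Lipschitz in $(x,y,z,\pi)$ uniformly in $(t,u)$. The map
$\Phi:\R^n\times\mathcal P_2(\R^n)\to\R$ is Lipschitz.
\end{enumerate}

\begin{lemma}\label{est}
Under \emph{(A1)}, the forward equation has a unique solution, and the variables
$\sup_t|X_t|^2$ are uniformly integrable over all admissible controls. If
\emph{(A2)} also holds, the backward equation has a unique solution, and
\[
|Y_t|\le C(1+|X_t|),\qquad \E\Big[\int_0^T|Z_t|^2\dd t+N_T^2\Big]\le C,
\]
with $C$ independent of the control.
\end{lemma}

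\noindent\textbf{Problem R.} Minimize $J(u)=\E[Y_0]$ over all admissible
controls. The infimum is denoted by $V$.

\medskip
\noindent\textbf{Problem A.} Given a running cost $f_0$ and a terminal cost
$\Phi_0$, minimize over all admissible controls
\[
J_0(u)=\E\Big[\int_0^Tf_0(t,X_t,\PP_{X_t},u_t)\,\dd t+\Phi_0(X_T,\PP_{X_T})\Big].
\]

The following monotonicity condition is the joint-law form of assumption (A6) in
\cite{Z}. It is needed in only one of the two cases of Theorem \ref{rec}.

\begin{enumerate}
\item[\textbf{(M)}] For all $(t,x,y,z,u)$ and all square integrable
$\xi',\eta_1,\eta_2$,
\[
f(t,x,y,z,\PP_{(\xi',\eta_1)},u)-f(t,x,y,z,\PP_{(\xi',\eta_2)},u)
\le C\|(\eta_1-\eta_2)^+\|_2 .
\]
\end{enumerate}

\begin{lemma}\label{comp}
Assume \emph{(A1)}, \emph{(A2)} and \emph{(M)}. Let $u$ be admissible, and let
$(\tilde Y,\tilde Z,\tilde N)$ solve the backward equation in \eqref{fbsde} with
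generator $f+r_t$, where $r\ge0$ is progressively measurable and square
integrable. Then $J(u)\le\E[\tilde Y_0]$, and equality implies $r=0$ a.e.
\end{lemma}

A recursive cost depends on the filtration, so one should check that the weak
formulation does not change the value.

\begin{proposition}\label{ws}
Assume \emph{(A1)--(A2)}. Fix a Brownian motion $W$ and an independent
$\sigma$-field $\mathcal G$ which carries $\xi$ and a uniform variable independent
of $\xi$. Then $V$ is also the infimum of $J$ over the controls on the augmented
filtration $\mathcal G\vee\sigma(W_s:s\le t)$, for which $N=0$.
\end{proposition}

These three statements are proved in the Appendix. Proposition \ref{ws} is not
used in the existence proofs.

\section{Exact Purification}\label{sec3}

We shall use three known results.

\begin{enumerate}
\item[\textbf{(F1)}] (Krylov's lemma, \cite[Chapter 2, Section 2]{Kry}, with
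time reversed.) Let $\mathcal C\subset\R^{1+D}$ be a bounded open cylinder. There
is a constant $C$ with the following property. For each
$0\le F\in C_c(\mathcal C)$ there are smooth functions $w_k$ on $\mathcal C$,
convex in $x$, and mollifications $F_k\to F$, such that for all
$a\in\mathbb S^D_+$,
\[
|w_k|+|\nabla w_k|\le C\|F\|_{L^{D+1}},\qquad
\partial_tw_k+\tfrac12a:\nabla^2w_k\ge(\det a)^{\frac1{D+1}}F_k .
\]

\item[\textbf{(F2)}] (Parabolic Calder\'on--Zygmund estimate, \cite{FR,CW}.) Let
$a_0$ be a positive definite matrix and $K$ the heat kernel of
$\partial_t-\frac12a_0:\nabla^2$ on $\R^{1+D}$. Then $K$ and $\nabla K$ are
locally integrable, and for bounded $E$ with compact support,
\[
\Leb\{|\partial_i\partial_l(K*E)|>s\}\le C(a_0)\,\|E\|_{L^1}/s,\qquad s>0 .
\]

\item[\textbf{(F3)}] (Superposition principle, \cite[Remark 2.3 and Theorem
2.5]{Tr}, extending \cite{Fi}.) Let $\rho=\dd t\,\rho_t$, with probabilities
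$\rho_t$, solve
$\partial_t\rho+\dv(B\rho)=\frac12\nabla^2:(\Sigma\Sigma^\top\rho)$ in
distributions on $(t_0,t_1)\times\R^D$, where $B,\Sigma$ are Borel and
$\int(|B|+|\Sigma|^2)\dd\rho<\infty$. Then $(\rho_t)$ has a narrowly continuous
version on $[t_0,t_1]$, which is the flow of marginals of a weak solution of
$\dd S_t=B(t,S_t)\dd t+\Sigma(t,S_t)\dd W_t$.
\end{enumerate}

Let $I$ be a bounded open interval, $O=I\times\R^D$, and $A$ a Polish space.
Given a Borel map
$(c,\beta,\alpha):O\times A\to\{0,1\}\times\R^D\times\mathbb S^D_+$, put
\[
\mathscr L\varphi=c\,\partial_t\varphi+\beta\cdot\nabla\varphi
+\tfrac12\alpha:\nabla^2\varphi .
\]
Actions with $c=0$ take no time. They will account for the martingale $N$.

\begin{definition}
A signed measure $\nu$ on $O\times A$ is \emph{balanced} if
$\int(1+|\beta|+|\alpha|)\,\dd|\nu|<\infty$ and $\int\mathscr L\varphi\,\dd\nu=0$
for all $\varphi\in C_c^\infty(O)$. A balanced measure $\nu\ge0$ is
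\emph{extremal} if every bounded Borel function $k$ for which $k\nu$ is balanced
is $\nu$-a.e.\ constant.
\end{definition}

Let $\nu\ge0$ be balanced. For $F\in L^1(\nu)$, write $[F]$ for the projection of
the measure $F\nu$ onto $O$. Set $\rho=[c]$, and disintegrate
\[
c\nu=\rho(\dd t,\dd x)\,q(t,x;\dd a).
\]
A bar denotes the $q$-average, so that $[c\alpha]=\bar\alpha\rho$. Testing with
$\theta(t)\psi(x/R)$, where $\psi=1$ near $0$, and letting $R\to\infty$, we see
that
\begin{equation}\label{mass}
\text{the time marginal of $\rho$ is a constant multiple of $\Leb$ on $I$.}
\end{equation}
The next lemma follows the argument of Bogachev, Krylov and R\"ockner
\cite{BKR}.

\begin{lemma}\label{ac}
The restriction of $\rho$ to $\{\det\bar\alpha>0\}$ is absolutely continuous.
\end{lemma}

\paragraph{Proof.}
Take $0\le\psi\in C_c^\infty(O)$, a cylinder $\mathcal C$ containing its support,
and $F,w_k$ as in (F1). Since $\alpha:\nabla^2w_k\ge0$ and
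$\int\mathscr L(\psi w_k)\dd\nu=0$,
\[
\int\psi(\det\bar\alpha)^{\frac1{D+1}}F_k\,\dd\rho
\le\int\psi\big(c\,\partial_tw_k+\tfrac12\alpha:\nabla^2w_k\big)\dd\nu
\le C_{\psi,\nu}\|F\|_{L^{D+1}} .
\]
Letting $k\to\infty$ shows that $\psi(\det\bar\alpha)^{1/(D+1)}\rho$ has a
density. \hfill$\Box$

\begin{definition}
A probability $q$ on $A$ is \emph{splittable} at $(t,x)$ if it is not a Dirac
mass and one of the following holds at $(t,x)$:
\begin{enumerate}
\item[(i)] $\bar\alpha$ is invertible;
\item[(ii)] $\alpha(a)=\bar\alpha$ and $\beta(a)-\bar\beta$ lies in the range of
$\bar\alpha$, for $q$-a.e.\ $a$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{key}
If $\nu$ is extremal, then the set of points $(t,x)$ at which $q(t,x)$ is
splittable is $\rho$-null.
\end{proposition}

\paragraph{Proof.}
Suppose not. Then there is a Borel set $G$, relatively compact in $O$, with
$\rho(G)>0$, on which $q$ is not a Dirac mass and the same alternative, (i) or
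(ii), holds throughout. Choose $t_1\in I$ with $G\subset\{t>t_1\}$ and a Borel
injection $\phi:A\to[0,1]$, and put
\[
\zeta=c\,\mathbf 1_G\,(\phi-\bar\phi).
\]
Then $|\zeta|\le1$, $[\zeta]=[c\zeta]=0$, and $\int|\zeta|\,\dd q>0$ on $G$. In
case (ii) we have $[\zeta\alpha]=0$ and $[\zeta\beta]=\mathbf 1_G\bar\alpha v\rho$
for a Borel vector field $v$. Shrinking $G$, we may then assume that
$\bar\alpha v\cdot v$ is bounded on $G$.

Fix $0\le\chi\in C_c^\infty((-1,1))$ with $|\chi'|\le\frac12$ and $\chi>0$ on
$[-\frac12,\frac12]$. We shall try to perturb $\nu$ by a density of the form
$h+\chi(h)\zeta$, with $h=h(t,x)$.

\emph{Step 1. A regularized equation.} Let $\eta_j$ be an even nonnegative
mollifier on $\R^{1+D}$, supported in the ball of radius $1/j$. Write
$[F]_j=[F]*\eta_j$ and
\[
\rho_j=[c]_j+\tfrac1j,\qquad \mathsf b_j=[\beta]_j,\qquad
\mathsf a_j=[\alpha]_j+\tfrac1j\,\mathrm{Id}.
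\]
Let $I_j$ be $I$ shortened by $2/j$ at each end, and $O_j=I_j\times\{|x|<j\}$.
On $O_j$ we have
$\partial_t\rho_j+\dv\mathsf b_j=\frac12\nabla^2:\mathsf a_j$. Consider there the
equation
\begin{equation}\label{split}
\partial_t(\rho_jh)+\dv\big(h\,\mathsf b_j+\chi(h)[\zeta\beta]_j\big)
=\tfrac12\nabla^2:\big(h\,\mathsf a_j+\chi(h)[\zeta\alpha]_j\big),
\end{equation}
with zero initial and lateral data. In divergence form it reads
\[
\partial_t(\rho_jh)=\dv\big(M(h)\nabla h+h\,\mathsf v+\chi(h)\mathsf v'\big),
\]
where
\[
M(h)=\tfrac12\big(\mathsf a_j+\chi'(h)[\zeta\alpha]_j\big),\quad
\mathsf v=\tfrac12\dv\mathsf a_j-\mathsf b_j,\quad
\mathsf v'=\tfrac12\dv[\zeta\alpha]_j-[\zeta\beta]_j .
\]
Since $-[\alpha]_j\le[\zeta\alpha]_j\le[\alpha]_j$, we have
$M(h)\ge\frac14\mathsf a_j\ge\frac1{4j}\mathrm{Id}$.

Freeze the argument of $M$ and $\chi$ at some $\tilde h\in L^2(O_j)$. The result
is a linear uniformly parabolic equation for $\rho_jh$, with bounded
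coefficients. It has a unique solution in $L^2(H^1_0)\cap H^1(H^{-1})$, bounded
in this space independently of $\tilde h$. The map $\tilde h\mapsto h$ has
relatively compact range in $L^2(O_j)$ by the Aubin--Lions lemma. It is
continuous, because the coefficients converge boundedly in measure along a
convergent sequence and the limiting linear problem has a unique solution.
Schauder's theorem gives a solution $h_j$ of \eqref{split}. We extend it by
zero.

Let $g$ be one of $h_j$, $\max(h_j-1,0)$ and $\min(h_j+1,0)$, and test the
equation with $g$. The terms containing $\mathsf v$ cancel, since
$\dv\mathsf v=\partial_t\rho_j$. We get, for $t\in I_j$,
\begin{equation}\label{energy}
\frac12\int(\rho_jg^2)(t)\,\dd x+\iint_{s<t}M(h_j)\nabla g\cdot\nabla g
=-\iint_{s<t}\chi(h_j)\,\mathsf v'\cdot\nabla g .
\end{equation}
For the last two choices of $g$ the right side vanishes. For the first it
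vanishes when $t<t_1-1/j$. Hence
\[
|h_j|\le1,\qquad h_j=0\ \text{ on }\{t<t_1-1/j\}.
\]

\emph{Step 2. Use of extremality.} Along a subsequence, $h_j*\eta_j$ and
$\chi(h_j)*\eta_j$ converge weakly-$*$ in $L^\infty([1])$ to functions $h^*$ and
$\chi^*\ge0$ of $(t,x)$. For $F\in L^1(\nu)$ and $\psi\in C_c(O)$, uniform
continuity of $\psi$ gives
\[
\int\psi h_j[F]_j=\int(\psi h_j)*\eta_j\,\dd[F]\longrightarrow
\int\psi h^*F\,\dd\nu ,
\]
and the same holds for $\chi(h_j)$ and $\chi^*$. We pass to the limit in
\eqref{split} and use $[c\zeta]=0$. It follows that $(h^*+\chi^*\zeta)\nu$ is
balanced, so $h^*+\chi^*\zeta$ is constant. This function vanishes on
$\{t<t_1\}$, which has positive measure by \eqref{mass}. Thus
$h^*+\chi^*\zeta=0$ $\nu$-a.e. Projecting onto $O$ gives $h^*=0$. Then
$\chi^*\zeta=0$, so $\chi^*=0$ $\rho$-a.e.\ on $G$. Consequently, for every
$F\in L^1(\nu)$,
\begin{equation}\label{zero}
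h_j[F]_j\to0\ \text{ vaguely on }O,\qquad
\int\chi(h_j)\big[c\mathbf 1_G|F|\big]_j\to0 .
\end{equation}
So $h_j$ tends to zero weakly, while $|h_j|>\frac12$ on most of $G$. We show that
such oscillations are impossible.

\emph{Step 3. Case (ii).} Here $M=\frac12\mathsf a_j$ and
$\mathsf v'=-[\zeta\beta]_j$. By the Cauchy--Schwarz inequality,
\[
|\mathsf v'\cdot e|^2\le C\,[c\mathbf 1_G]_j\;\mathsf a_je\cdot e,\qquad e\in\R^D .
\]
Therefore \eqref{energy} with $g=h_j$ and \eqref{zero} give
\[
\sup_t\int(\rho_jh_j^2)(t)\,\dd x\le C\int\chi(h_j)^2[c\mathbf 1_G]_j\to0 .
\]
Since $\kappa=\inf_h(\chi(h)+h^2)>0$, we obtain the contradiction
\[
\kappa\rho(G)\le\int\chi(h_j)[c\mathbf 1_G]_j+\int\rho_jh_j^2\to0 .
\]

\emph{Step 4. Case (i).} Let $\varrho$ be the density of the absolutely
continuous part of $\rho$. By Lemma \ref{ac},
$\mathbf 1_G\rho=\mathbf 1_G\varrho\Leb$. Hence $G'=G\cap\{\varrho>0\}$ has positive
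Lebesgue measure, and $[c\mathbf 1_G]_j\to\mathbf 1_G\varrho$ in $L^1$. By
\eqref{zero},
\begin{equation}\label{big}
\Leb\big(G'\cap\{|h_j|\le\tfrac12\}\big)\to0 .
\end{equation}
The density of the absolutely continuous part of $[\alpha]$ is at least
$\varrho\bar\alpha$, which is positive definite on $G'$. By Lebesgue's
differentiation theorem we can choose a density point of $G'$, a number
$\varrho_0>0$ and a positive definite matrix $a_0$ such that the closed balls
$\mathbb B_r\subset\R^{1+D}$ about this point satisfy
\begin{equation}\label{leb}
\varepsilon(r):=|\rho-\varrho_0\Leb|(\mathbb B_{2r})
+\big|[\alpha]-a_0\rho\big|(\mathbb B_{2r})=o(r^{D+1}),\qquad r\to0 .
\end{equation}
Put $w_j=\rho_jh_j$ and $P=\partial_t-\frac12a_0:\nabla^2$. Equation \eqref{split}
becomes $Pw_j=\frac12\nabla^2:E_j-\dv H_j$, where
\[
E_j=h_j(\mathsf a_j-a_0\rho_j)+\chi(h_j)[\zeta\alpha]_j,\qquad
H_j=h_j\mathsf b_j+\chi(h_j)[\zeta\beta]_j .
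\]
The functions $w_j,E_j,H_j$ are locally bounded in $L^1$, and they tend to zero
vaguely by \eqref{zero}.

Fix a small $r$ and a smooth cutoff $0\le\psi\le1$, equal to one on $\mathbb B_r$
and supported in the interior of $\mathbb B_{2r}$. By \eqref{zero} and
$|h_j|\le1$,
\[
\limsup_j\|\psi E_j\|_{L^1}\le\varepsilon(r).
\]
The product rule gives
\[
P(\psi w_j)=\tfrac12\nabla^2:(\psi E_j)+\dv H_j'+H_j'',
\]
where $H_j',H_j''$ are linear in $(w_j,E_j,H_j)$ with fixed smooth coefficients
supported in $\mathbb B_{2r}$. As $\psi w_j$ has compact support,
\[
\psi w_j=\tfrac12\nabla^2:\big(K*(\psi E_j)\big)+\nabla K*H_j'+K*H_j'' .
\]
The last two terms tend to zero in $L^1(\mathbb B_r)$. Indeed, for a continuous
kernel this follows from vague convergence and dominated convergence. The
kernels $K,\nabla K$ are limits in $L^1_{\mathrm{loc}}$ of continuous kernels,
and $H_j',H_j''$ are bounded in $L^1$. Applying (F2) to the first term, we obtain
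\[
\limsup_j\Leb\big(\mathbb B_r\cap\{|w_j|>\varrho_0/4\}\big)\le C\varepsilon(r),
\]
with $C$ independent of $r$. Chebyshev's inequality gives the same bound for
$\mathbb B_r\cap\{\rho_j<\varrho_0/2\}$. Outside these two sets
$|h_j|\le\frac12$. Together with \eqref{big}, this yields
$\Leb(G'\cap\mathbb B_r)\le C\varepsilon(r)$. By \eqref{leb}, this is impossible
at a density point of $G'$. \hfill$\Box$

\medskip
We now add a label $\gamma$ to the state, with zero drift and zero diffusion.

\begin{proposition}\label{label}
Let $\nu\ge0$ be balanced. There is a measure $\hat\nu\ge0$ on
$O\times[0,1]\times A$ which projects onto $\nu$, is balanced for the extended
state $(x,\gamma)$, and has the following property. If
$c\hat\nu=\hat\rho(\dd t,\dd x,\dd\gamma)\,\hat q(t,x,\gamma;\dd a)$, then
$\hat q(t,x,\gamma)$ is splittable only on a $\hat\rho$-null set.
\end{proposition}

\paragraph{Proof.}
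Give $O\times A$ a finer Polish topology, with the same Borel sets, for which
$c,\beta,\alpha$ are continuous \cite[Theorem 13.11]{Ke}. Put
$\omega=1+|\beta|+|\alpha|$. The finite measure $\omega\nu$ is tight. Hence there
is $\Psi:O\times A\to[1,\infty]$ with compact sublevel sets such that
$L=\int\Psi\omega\,\dd\nu<\infty$. Let
\[
\mathcal K=\Big\{\omega\nu':\ \nu'\ge0\text{ balanced},\
\int\Psi\omega\,\dd\nu'\le L\Big\}.
\]
The functions $\mathscr L\varphi/\omega$ are bounded and continuous. By Prokhorov's
theorem, the convex set $\mathcal K$ is therefore compact and metrizable for the
narrow topology.

If $\omega\nu'\ne0$ is an extreme point of $\mathcal K$, then $\nu'$ is extremal.
Indeed, let $k$ be bounded with $k\nu'$ balanced. After subtracting a constant,
we may assume $\int k\Psi\omega\,\dd\nu'=0$. Then
$(1\pm\delta k)\omega\nu'\in\mathcal K$ for small $\delta$, which forces $k=0$. The
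zero measure is trivially extremal.

By Choquet's theorem \cite{Ph}, $\omega\nu$ is the barycenter of a probability
carried by the extreme points of $\mathcal K$. Writing this probability as a Borel
image of Lebesgue measure, we get $\nu=\int_0^1\nu^\gamma\dd\gamma$ with
$\nu^\gamma$ extremal. Set $\hat\nu=\nu^\gamma\,\dd\gamma$. This measure is
balanced. By uniqueness of disintegrations, $\hat q(\cdot,\cdot,\gamma)$ is the
kernel of $c\nu^\gamma$ for a.e.\ $\gamma$. Proposition \ref{key} completes the
proof. \hfill$\Box$

\medskip
For a family $(b(a),\sigma(a))_{a\in A}$ in $\R^n\times\R^{n\times d}$, with
$\alpha=\sigma\sigma^\top$, we introduce the following condition.

\begin{enumerate}
\item[\textbf{(ND)}] For all $a\ne a'$, either $\alpha(a)+\alpha(a')$ is
invertible, or $\alpha(a)=\alpha(a')$ and $b(a)-b(a')$ lies in the range of
$\alpha(a)$.
\end{enumerate}

It holds if every $\alpha(a)$ is invertible. It also holds if $\sigma$ is
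uncontrolled and $b(a)=b_0+\sigma\theta(a)$.

\begin{theorem}[Exact purification]\label{pur}
Let $A$ be Polish, and let $b,\sigma$ be Borel on $[0,T]\times\R^n\times A$ and
satisfy \emph{(ND)} at every $(t,x)$. Let $(\mu_t)_{t\in[0,T]}$ be a narrowly
continuous flow of probabilities and $q(t,x;\dd a)$ a probability kernel. Suppose
that
\[
\int_0^T\!\!\iint(|b|+|\sigma|^2)\,q(t,x;\dd a)\,\mu_t(\dd x)\,\dd t<\infty
\]
and that, in distributions,
\begin{equation}\label{fp}
\partial_t\mu+\dv(\bar b\mu)=\tfrac12\nabla^2:
\big(\overline{\sigma\sigma^\top}\mu\big).
\end{equation}
Then there are a Borel map $\mathbf u:[0,T]\times\R^n\times[0,1]\to A$ and a weak
solution of
\[
\dd X_t=b(t,X_t,u_t)\,\dd t+\sigma(t,X_t,u_t)\,\dd W_t,\qquad
u_t=\mathbf u(t,X_t,\gamma),
\]
with an $\F_0$-measurable label $\gamma$, such that $\PP_{X_t}=\mu_t$ for every $t$
and
\[
\PP_{(X_t,u_t)}=\mu_t(\dd x)\,q(t,x;\dd a)\quad\text{for a.e. }t .
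\]
\end{theorem}

\paragraph{Proof.}
Under (ND), every non-Dirac probability integrating $|b|+|\sigma|^2$ is
splittable. Indeed, if $\bar\alpha e=0$ for some $e\ne0$, then
$\{a:\alpha(a)e=0\}$ has full measure. Any two points of this set satisfy the
second alternative in (ND), so (ii) holds.

Apply Proposition \ref{label} with $I=(0,T)$, $c=1$, $\beta=b$ and
$\nu=\dd t\,\mu_t\,q$. Then $\hat q=\delta_{\mathbf u}$ $\hat\rho$-a.e.\ for a Borel
map $\mathbf u$. Hence $\hat\rho$ solves the Fokker--Planck equation of the
feedback system for $(X,\gamma)$. Now (F3) gives the process. Its laws are as
claimed, because $\hat\nu$ projects onto $\nu$ and both flows are narrowly
continuous. \hfill$\Box$

\begin{remark}
By It\^o's formula, every relaxed control with integrable coefficients gives a
solution of \eqref{fp}, with $q(t,x)$ the conditional mean of the control given
$X_t=x$. The label cannot be omitted. For $\dd X=u\,\dd t+\dd W$ in dimension one
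with $u=\pm1$, the theorem gives a strict control with Brownian marginals. A
feedback $\mathbf u(t,x)$ with these marginals would satisfy
$\partial_x(\mathbf u\mu_t)=0$, hence $\mathbf u=0$.
\end{remark}

\begin{remark}
Take $n=2$, $d=1$, $A=\{1,2\}$, $b=0$ and $\sigma(a)=\sqrt2\,e_a$. We obtain a
martingale with the marginals of planar Brownian motion which is driven by one
scalar Brownian motion and moves along one coordinate axis at a time. For a
related one-dimensional construction, see \cite{BLPS}.
\end{remark}

\section{Existence of Strict Optimal Controls}\label{sec4}

We begin with additive costs.

\begin{theorem}\label{add}
Assume \emph{(A1)}, and suppose that the family
$(b,\sigma)(t,x,\mu,u)$, $u\in U$, satisfies \emph{(ND)} for every $(t,x,\mu)$. Let
$f_0$ and $\Phi_0$ be continuous, with
$|f_0|+|\Phi_0|\le C(1+|x|^2+\mathcal W_2^2(\mu,\delta_0))$. Then Problem A has an
optimal admissible control of the form $u_t=\mathbf u(t,X_t,\gamma)$, with $\gamma$
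$\F_0$-measurable.
\end{theorem}

\paragraph{Proof.}
Let $(u^k,X^k)$ be a minimizing sequence and $\mu^k_t=\PP_{X^k_t}$. By Lemma
\ref{est}, these laws lie in a compact subset of $\mathcal P_2(\R^n)$, and
$\mathcal W_2^2(\mu^k_s,\mu^k_t)\le C|t-s|$. Along a subsequence, $\mu^k_t\to\mu_t$
uniformly in $t$, and
\[
m_k=\dd t\,\PP_{(X^k_t,u^k_t)}\longrightarrow m=\dd t\,\mu_t(\dd x)\,q(t,x;\dd u)
\]
narrowly. If $F$ is continuous with quadratic growth, then uniform continuity on
compact sets and uniform integrability give
\[
\int F(t,x,\mu^k_t,u)\,\dd m_k\to\int F(t,x,\mu_t,u)\,\dd m .
\]
Hence \eqref{fp} holds for the coefficients frozen at $(\mu_t)$, and
\[
\inf J_0=\int f_0(t,x,\mu_t,u)\,\dd m+\int\Phi_0(x,\mu_T)\,\mu_T(\dd x).
\]
The process given by Theorem \ref{pur} has marginals $\mu_t$. It therefore solves
the McKean--Vlasov equation, and its cost is the right side above. \hfill$\Box$

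\medskip
We turn to Problem R. For $(t,x,y,\pi)$ and $p\in\R^n$, let $\mu$ be the first
marginal of $\pi$. With $b,\sigma$ evaluated at $(t,x,\mu,u)$, define
\[
\Gamma(t,x,y,\pi,p)=\big\{\big(b,\ \sigma\sigma^\top,\
f(t,x,y,\sigma^\top p,\pi,u)\big):u\in U\big\}.
\]

\begin{enumerate}
\item[\textbf{(A3)}] The matrix $\sigma\sigma^\top(t,x,\mu,u)$ is invertible at
every point.

\item[\textbf{(A4)}] Either (a) all the sets $\Gamma$ are convex, or (b) all the
sets $\Gamma+\{0\}\times\{0\}\times[0,\infty)$ are convex and (M) holds.
\end{enumerate}

\begin{remark}
If $\sigma$ is uncontrolled, then $z=\sigma^\top p$ is fixed within each set
$\Gamma$. So (A4) requires no convexity in $(x,y,z,\pi)$. For instance, (A4)(b)
then holds if $U$ is a convex subset of a Euclidean space, $b$ is affine in $u$,
$f$ is convex in $u$ and (M) holds.
\end{remark}

\begin{theorem}\label{rec}
Assume \emph{(A1)--(A4)}. Then Problem R has an optimal admissible control. It can
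be chosen so that $(u_t,Z_t)$ is a Borel function of $(t,X_t,Y_t,\gamma)$, with
$\gamma$ $\F_0$-measurable.
\end{theorem}

We need a version of (F3) that includes the orthogonal martingale. Its proof is
in the Appendix. From now on $I=(-1,T+1)$.

\begin{lemma}\label{sup}
Let $e\in\R^D$, let $\rho=\dd t\,\rho_t$ on $I\times\R^D$ with probabilities
$\rho_t$, and let $\lambda\ge0$ be a finite measure. Let $B,\Sigma$ be Borel, with
values in $\R^D$ and $\R^{D\times d}$, and
$\int(|x|^2+|B|^2+|\Sigma|^2)\dd\rho<\infty$. Suppose that $B,\Sigma,\lambda$ vanish
outside $[0,T]\times\R^D$ and that
\begin{equation}\label{fpl}
\partial_t\rho+\dv(B\rho)=\tfrac12\nabla^2:
\big(\Sigma\Sigma^\top\rho+ee^\top\lambda\big).
\end{equation}
Then, on some filtered space satisfying the usual conditions and indexed by
$I'=(-\frac12,T+\frac12)$, there are a Brownian motion $W$, a square integrable
c\`adl\`ag martingale $N$ orthogonal to $W$, and an adapted c\`adl\`ag process $S$
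such that
\[
\dd S_t=B(t,S_t)\,\dd t+\Sigma(t,S_t)\,\dd W_t+e\,\dd N_t,\qquad
\PP_{S_t}=\rho_t\ \text{ for a.e. }t\in I'.
\]
The process $S$ is constant for $t<0$ and for $t\ge T$.
\end{lemma}

\paragraph{Proof of Theorem \ref{rec}.}
\emph{Step 1. The limiting flow.} Take a minimizing sequence $u^k$, with
solutions $(X^k,Y^k,Z^k,N^k)$, and put $\pi^k_t=\PP_{(X^k_t,Y^k_t)}$. By Lemma
\ref{est}, these laws lie in a compact subset of $\mathcal P_2(\R^{n+1})$. For
$s<t$,
\[
\mathcal W_2^2(\pi^k_s,\pi^k_t)\le\Theta_k(t)-\Theta_k(s),\qquad
\Theta_k(t)=C\,\E\Big[t+\int_0^t|Z^k_s|^2\dd s+|N^k_t|^2\Big].
\]
The functions $\Theta_k$ are nondecreasing and uniformly bounded. By Helly's
theorem, we may assume that $\Theta_k\to\Theta$ pointwise. We may also assume that
$\pi^k_t$ converges on a countable dense set containing $0$, $T$ and the
discontinuities of $\Theta$. The inequality above then shows that
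$\pi^k_t\to\pi_t$ in $\mathcal W_2$ for every $t$, and that $t\mapsto\pi_t$ has at
most countably many discontinuities. Let $\mu_t$ be the first marginal of
$\pi_t$. Then
\begin{equation}\label{ends}
\int y\,\dd\pi_0=V,\qquad y=\Phi(x,\mu_T)\quad\pi_T\text{-a.e.}
\end{equation}
Denote by $b^*,\sigma^*,f^*$ the coefficients frozen at $(\mu_t,\pi_t)$.

\emph{Step 2. A balanced measure.} Let $m_k=\dd t\,\PP_{(X^k_t,Y^k_t,u^k_t,Z^k_t)}$
on $[0,T]$. Define $\lambda_k\ge0$ on $[0,T]\times\R^{n+1}$ by
\begin{align*}
\int\psi\,\dd\lambda_k=\E\Big[&\int_0^T\psi(t,X^k_t,Y^k_{t-})\,
\dd\langle N^{k,c}\rangle_t\\
&+2\sum_{0<t\le T}|\Delta N^k_t|^2\int_0^1(1-s)\,
\psi(t,X^k_t,Y^k_{t-}+s\Delta N^k_t)\,\dd s\Big],
\end{align*}
where $N^{k,c}$ is the continuous martingale part. The mass of $\lambda_k$ is
$\E|N^k_T|^2\le C$. For $\varphi\in C_c^\infty(I\times\R^{n+1})$, It\^o's formula
and the orthogonality of $N^k$ to $W$ give
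\begin{align}
\int\varphi(T,\cdot)\,\dd\pi^k_T-\int\varphi(0,\cdot)\,\dd\pi^k_0
=\int\Big(&\partial_t\varphi+b\cdot\nabla_x\varphi-f\,\partial_y\varphi
+\tfrac12\sigma\sigma^\top:\nabla_x^2\varphi\notag\\
&+\sigma z\cdot\nabla_x\partial_y\varphi\Big)\dd m_k
+\frac12\int\partial_y^2\varphi\,\dd\Lambda_k .\label{ito}
\end{align}
Here the coefficients are evaluated at $\pi^k_t$ and its first marginal, and
$\Lambda_k$ is the sum of $\lambda_k$ and the $(t,x,y)$-marginal of $|z|^2m_k$.

Along a subsequence, $m_k\to m$ narrowly and $\Lambda_k\to\Lambda$ vaguely, with
$\Lambda$ finite. The $(t,x,y)$-marginal of $m$ is $\dd t\,\pi_t$. By lower
semicontinuity, $\Lambda$ is the sum of the marginal of $|z|^2m$ and a finite
measure $\lambda\ge0$. In \eqref{ito}, replacing the coefficients by
$b^*,\sigma^*,f^*$ causes an error at most
$C(\int_0^T\mathcal W_2^2(\pi^k_t,\pi_t)\dd t)^{1/2}\to0$. The new integrand is
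continuous $m$-a.e.\ and bounded by $C(1+|z|)$, while $\int|z|^2\dd m_k\le C$. So
\eqref{ito} passes to the limit.

Take $D=n+1$ and $A=(U\times\R^d)\sqcup\{\mathrm{wait},\mathrm{bet}\}$. Let $e$ be
the unit vector in the direction of $y$. To the action $(u,z)$ at a time
$t\in[0,T]$ we assign
\[
c=1,\qquad\beta=\begin{pmatrix}b^*\\-f^*\end{pmatrix},\qquad
\alpha=\begin{pmatrix}\sigma^*\\ z^\top\end{pmatrix}
\begin{pmatrix}\sigma^*\\ z^\top\end{pmatrix}^{\!\top}.
\]
To ``bet'' we assign $(c,\beta,\alpha)=(0,0,ee^\top)$, and in all other cases
$(1,0,0)$. The limit of \eqref{ito} says that
\[
\nu=m+\lambda\otimes\delta_{\mathrm{bet}}
+\big(\mathbf 1_{\{t<0\}}\dd t\,\pi_0+\mathbf 1_{\{t>T\}}\dd t\,\pi_T\big)
\otimes\delta_{\mathrm{wait}}
\]
is balanced.

\emph{Step 3. Purification.} Let $\hat\nu,\hat\rho,\hat q$ be given by Proposition
\ref{label}. Let $\hat\lambda$ be the part of $\hat\nu$ carried by ``bet''. Bars now
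denote $\hat q$-averages. At $\hat\rho$-a.e.\ point $(t,x,y,\gamma)$ with
$t\in[0,T]$, the probability $\hat q$ lives on $U\times\R^d$, and either it is a
Dirac mass or $\bar\alpha$ is singular.

In the first case we write $\hat q=\delta_{(\mathbf u,\mathbf z)}$ and set
$\mathbf r=0$.

In the second case there is a nonzero $(v,w)\in\R^n\times\R$ with
$\sigma^*(u)^\top v+wz=0$ for $\hat q$-a.e.\ $(u,z)$. By (A3), $w\ne0$. Therefore
\[
z=\sigma^*(u)^\top p\quad\hat q\text{-a.e.},\qquad\text{where }
p=\big(\overline{\sigma^*\sigma^{*\top}}\big)^{-1}\,\overline{\sigma^*z}.
\]
Thus $(\overline{b^*},\overline{\sigma^*\sigma^{*\top}},\overline{f^*})$ belongs to
the convex hull of the compact set $\Gamma(t,x,y,\pi_t,p)$. By (A4), there are
$\mathbf u\in U$ and $\mathbf r\ge0$ such that, with
$\mathbf z=\sigma^*(\mathbf u)^\top p$,
\[
\overline{b^*}=b^*(\mathbf u),\qquad
\overline{\sigma^*\sigma^{*\top}}=\sigma^*\sigma^{*\top}(\mathbf u),\qquad
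\overline{f^*}=f^*(\mathbf z,\mathbf u)+\mathbf r .
\]
Under (A4)(a) we take $\mathbf r=0$. For $z=\sigma^{*\top}p$ with $p$ fixed,
$\alpha$ is a linear function of $\sigma^*\sigma^{*\top}$. Hence also
$\bar\alpha=\alpha(\mathbf u,\mathbf z)$. These constraints are closed and are
given by functions that are Borel in $(t,x,y,\gamma)$ and continuous in
$\mathbf u\in U$. By Filippov's selection lemma, $(\mathbf u,\mathbf z,\mathbf r)$ can
be chosen Borel.

It follows that $(\hat\rho,\hat\lambda)$ satisfies \eqref{fpl} on
$I\times\R^{n+2}$, where for $t\in[0,T]$
\[
B=\begin{pmatrix}b^*(\mathbf u)\\-f^*(\mathbf z,\mathbf u)-\mathbf r\\0\end{pmatrix},
\qquad
\Sigma=\begin{pmatrix}\sigma^*(\mathbf u)\\ \mathbf z^\top\\0\end{pmatrix}.
\]
These functions and $\mathbf r$ belong to $L^2(\hat\rho)$, because
$|\mathbf z|^2=\overline{|z|^2}$ and $m$ has finite second moments.

\emph{Step 4. The optimal control.} Let $S=(X,Y,\gamma)$, $W$ and $N$ be given by
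Lemma \ref{sup}. The process $X$ is continuous and $\gamma$ is constant. Since $S$
is constant for $t<0$ and for $t\ge T$, the pairs $(X_0,Y_{0-})$ and $(X_T,Y_T)$
have laws $\pi_0$ and $\pi_T$. The jump $Y_0-Y_{0-}=\Delta N_0$ has mean zero. By
\eqref{ends},
\[
\PP_{X_0}=\mu_0,\qquad\E[Y_0]=V,\qquad Y_T=\Phi(X_T,\PP_{X_T}).
\]
Restrict everything to $[0,T]$, subtract from $W$ and $N$ their values at $0$, and
set $(u_t,Z_t,r_t)=(\mathbf u,\mathbf z,\mathbf r)(t,S_t)$. Then $u$ is admissible.
As $\PP_{(X_t,Y_t)}=\pi_t$ for a.e.\ $t$, the processes $(X,Y,Z,N)$ solve
\eqref{fbsde} with generator $f+r_t$.

Under (A4)(a) we have $r=0$. Under (A4)(b), Lemma \ref{comp} gives
$V\le J(u)\le\E[Y_0]=V$, so again $r=0$. In both cases $(X,Y,Z,N)$ is the solution
associated with $u$, and $J(u)=V$. \hfill$\Box$

\begin{corollary}\label{rel}
Assume \emph{(A1)--(A3)}, with $\sigma$ independent of $u$. Let the controls take
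values in the set of probabilities on $U$, and replace $b$ and $f$ by their
averages in $u$. Then this relaxed problem has an optimal control.
\end{corollary}

\paragraph{Proof.}
The new control set is compact and metrizable, and the averaged coefficients
satisfy (A1)--(A3) and (A4)(a). \hfill$\Box$

\medskip
In the two examples below, $n=d=1$ and $\mu_0=\delta_0$. The first shows that
Theorem \ref{add} does not extend to recursive costs without a condition such as
(A4).

\begin{example}\label{ex1}
Let $U=\{-1,1\}$, $b=u$, $\sigma=1$, $f=u+|y|$ and
$\Phi(x,\mu)=-\int x'\mu(\dd x')$. Then \emph{(A1)--(A3)} and \emph{(M)} hold, but
there is no optimal admissible control.
\end{example}

Indeed, $J(u)=\int_0^T\E|Y_t|\,\dd t\ge0$. If $u$ is deterministic, then
$Y_t=-\int_0^tu_s\dd s+\int_t^T|Y_s|\dd s$. When $u$ changes sign at the multiples
of $\delta$, this gives $|Y|\le\delta e^T$. Hence $V=0$. A control of zero cost
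would have $Y=0$ on $[0,T)$. Then $\int_0^tu_s\dd s$ would be a martingale, which
is impossible since $|u|=1$.

\begin{example}\label{ex2}
Let $U=[1,2]$, $b=0$, $\sigma=u$, $\Phi=x$, and take the generator
\[
\operatorname{dist}\big(\E[Z_t],\{1,2\}\big)
+\big|\,\|X_t\|_2-\sqrt{5t/2}\,\big| .
\]
It is Lipschitz in the law of $(X_t,Z_t)$, \emph{(A3)} holds, and the sets $\Gamma$
are convex for each fixed law. There is no optimal admissible control.
\end{example}

Indeed, the generator is deterministic, so $Z=u$ and $J(u)$ is the time integral
of the generator. Alternating rapidly between $1$ and $2$ shows that the infimum
is zero. Zero cost would force $u_t$ to be a.s.\ equal to $1$ or a.s.\ equal to $2$,
and also $\E[u_t^2]=5/2$, for a.e.\ $t$.

\section{Concluding Remark}\label{sec5}

Under (ND), relaxation adds no new flows of marginal laws. This is why
nondegenerate McKean--Vlasov problems with additive costs need no convexity. For
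recursive costs, purification removes every oscillation that makes the pair
$(X,Y)$ nondegenerate, and condition (A4) deals with the remaining ones. Several
questions are not settled here. 1) We use unconditional laws, so the conditional
forward dynamics of \cite{Z}, and common noise in general, are not covered.
2) We do not know whether (A3) can be removed from Theorem \ref{rec}. 3) Our
optimal controls live on spaces constructed in the proofs. Proposition \ref{ws}
identifies the value on a prescribed Brownian filtration, but we do not claim
that it is attained there.

\section{Appendix: Proofs of the Auxiliary Results}

\subsection{Proof of Lemma \ref{est}}

\paragraph{Proof.}
Existence, uniqueness and the $L^2$ bounds follow from the usual contraction
argument \cite{BLP,EH}, with the Kunita--Watanabe decomposition in place of
martingale representation. The constants are uniform in the control because $U$
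is compact. Once the laws are frozen, the forward coefficients are bounded by
$C(1+|x|)$, so
\[
\E\big[\sup_{s\ge t}|X_s|^4\,\big|\,\F_t\big]\le C(1+|X_t|^4).
\]
Thus $\sup_t|X_t|^2$ is bounded in $L^2$ on $\{|\xi|\le R\}$. Its expectation on
the complement is at most $C\E[(1+|\xi|^2)\mathbf 1_{\{|\xi|>R\}}]$. This proves
uniform integrability.

For a backward equation with generator
$\kappa_tY_t+\theta_t\cdot Z_t+\phi_t$, where $\kappa,\theta$ are bounded, the
orthogonality of $N$ to $W$ gives
\begin{equation}\label{lin}
L_tY_t=\E\Big[L_TY_T+\int_t^TL_s\phi_s\,\dd s\,\Big|\,\F_t\Big],\qquad
\dd L_t=L_t(\kappa_t\dd t+\theta_t\cdot\dd W_t),\quad L_0=1 .
\end{equation}
By (A2), our generator has this form with $|\phi_t|\le C(1+|X_t|)$. The bound on
$Y_t$ follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{comp}}

\paragraph{Proof.}
The difference $\hat Y=Y-\tilde Y$ solves a linear equation as above, with
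$\hat Y_T=0$. By (M), its free term satisfies
$\phi_t\le C\|\hat Y_t^+\|_2-r_t$. Formula \eqref{lin} gives
$\hat Y_t\le C\int_t^T\|\hat Y_s^+\|_2\,\dd s$, so $\hat Y\le0$ by Gronwall's
lemma. Hence $\phi\le-r$ and $\E[\hat Y_0]\le-\E\int_0^TL_tr_t\,\dd t$.
\hfill$\Box$

\subsection{Proof of Proposition \ref{ws}}

\paragraph{Proof.}
Let $u$ be any admissible control, with solution $(X,Y,Z,N)$. We approximate its
cost on the prescribed filtration.

\emph{Step 1.} Approximate $u$ in measure, and $Z$ in $L^2$, by adapted step
processes $u',Z'$ on a grid $0=t_0<\dots<t_\ell=T$ of small mesh. Put
$N'_t=N_{t_i}$ on $[t_i,t_{i+1})$ and $N'_T=N_T$. Solve both equations of
\eqref{fbsde} \emph{forward} from $(\xi,Y_0)$, with inputs $(u',Z',N')$, and call
the solution $(X',Y')$. By Gronwall's lemma,
\[
\varepsilon=\|Y'_T-\Phi(X'_T,\PP_{X'_T})\|_2
\]
can be made arbitrarily small. Set $\Xi_0=(Y_0,u'_0,Z'_0)$ and
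$\Xi_i=(u'_{t_i},Z'_{t_i},n_i)$ for $i\ge1$, where $n_i=N_{t_i}-N_{t_{i-1}}$. The
increments of $W$ after $t_i$ are independent of $\F_{t_i}$. Hence the joint law of
$(\xi,W,\Xi)$ is reproduced by a recursion
\[
\Xi_i=F_i(\xi,\Xi_0,\dots,\Xi_{i-1},W_{\cdot\wedge t_i},\vartheta_i),
\]
with Borel maps $F_i$ and independent uniform variables $\vartheta_i$. By
orthogonality and martingale representation, $n_i$ is centered given $\F_{t_{i-1}}$
and $W_{\cdot\wedge t_i}$. So in this recursion it has mean zero with respect to
$\vartheta_i$ alone.

\emph{Step 2.} On the prescribed space, take a uniform variable $\vartheta_0$ and a
Brownian motion $\tilde W$, both $\mathcal G$-measurable, with
$\xi,\vartheta_0,\tilde W$ independent. For small $\delta$, let
$\mathcal D=\bigcup_{i\ge1}(t_i-\delta,t_i)$. Let $W^\delta$ have the increments of
$\tilde W$ on $\mathcal D$ and those of $W$ elsewhere. For $i\ge1$, generate
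$\vartheta_i$ from $W_{t_i}-W_{t_i-\delta}$. Run the recursion with $W^\delta$, and
keep the names $u',Z',N',X',Y'$ for the resulting copies. The number $\varepsilon$
is unchanged, and $u'$ is adapted to the prescribed filtration. All arguments of
$F_i$ except $\vartheta_i$ are known at time $t_i-\delta$. Therefore
\[
n_i=\int_{t_i-\delta}^{t_i}\zeta_t\cdot\dd W_t,\qquad
\zeta=0\text{ off }\mathcal D,\qquad\E\int_0^T|\zeta_t|^2\dd t=\E|N'_T|^2,
\]
for a predictable process $\zeta$.

Let $(X'',Y'')$ solve the forward system driven by $W$, with the same initial
value and inputs $(u',Z'+\zeta,0)$. Fix the grid and let $\delta\to0$. In the
filtration that reveals $\tilde W$ progressively, the standard estimate gives
$\sup_t\|X''_t-X'_t\|_2=O(\sqrt\delta)$. The terms $\int Z'\cdot\dd(W-W^\delta)$ and
$\int|\zeta|\dd t$ are $O(\sqrt\delta)$ in $L^2$. The difference
$\int_0^t\zeta\cdot\dd W-N'_t$ is bounded in $L^2$ and vanishes off $\mathcal D$.
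Gronwall's lemma yields $\|Y''_T-Y'_T\|_2=O(\sqrt\delta)$.

Finally, $(Y'',Z'+\zeta)$ solves the backward equation for $u'$ with terminal
value $Y''_T$. Stability with respect to the terminal value gives
$|J(u')-J(u)|\le C\varepsilon+O(\sqrt\delta)$. \hfill$\Box$

\subsection{Proof of Lemma \ref{sup}}

\paragraph{Proof.}
We follow the mollification scheme of \cite{Fi,Tr}, with a weaker topology on
paths.

\emph{Step 1.} Let $\eta_j$ be the product of a mollifier in time, supported in
$(-1/j,1/j)$, and a Gaussian density of variance $1/j$ in space. For large $j$,
define on $I'\times\R^D$
\[
\rho^j=\rho*\eta_j>0,\quad B^j=\frac{(B\rho)*\eta_j}{\rho^j},\quad
\Sigma^j=\frac{(\Sigma\rho)*\eta_j}{\rho^j},\quad
l^j=\Big(\frac{\lambda*\eta_j}{\rho^j}\Big)^{1/2}.
\]
Let $R^j$ be the square root of the nonnegative matrix
$((\Sigma\Sigma^\top\rho)*\eta_j)/\rho^j-\Sigma^j\Sigma^{j\top}$. Convolve
\eqref{fpl} with $\eta_j$ and apply (F3). We get a process with marginals
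$\rho^j_t$ such that
\[
\dd S^j=B^j\dd t+\Sigma^j\dd W^j+R^j\dd W'+e\,\dd N^j,\qquad
\dd N^j=l^j\dd W'',
\]
where $W^j,W',W''$ are independent Brownian motions and $N^j$ starts from zero.

Let $H_1,H_2$ be continuous with compact support. Splitting a mean square into
bias and variance, we have at each $\omega\in I'\times\R^D$
\[
\big(|\Sigma^j-H_2|^2+|R^j|^2\big)\rho^j(\omega)
=\int|\Sigma(\omega')-H_2(\omega)|^2\eta_j(\omega-\omega')\,\rho(\dd\omega').
\]
Jensen's inequality gives the corresponding upper bound for $|B^j-H_1|^2\rho^j$.
Hence, for $s<t$,
\begin{align}
\limsup_j\Big\|S^j_t-S^j_s&-\int_s^tH_1(r,S^j_r)\dd r
-\int_s^tH_2(r,S^j_r)\dd W^j_r-e(N^j_t-N^j_s)\Big\|_2\notag\\
&\le C\big(\|B-H_1\|_{L^2(\rho)}+\|\Sigma-H_2\|_{L^2(\rho)}\big).\label{res}
\end{align}

\emph{Step 2.} The second moments of the increments of $(S^j,N^j)$ are bounded by
the increments of nondecreasing functions that are bounded uniformly in $j$.
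Together with the moment assumption, this bounds $(S^j,N^j)$ in
$L^2(\Omega;H^{1/4}(I'))$. So the laws of $(S^j,N^j,W^j)$ are tight in
$L^2\times L^2\times C$. We use Skorokhod's representation and pass to a
subsequence. We may then assume that $W^j\to W$ uniformly a.s., and that
$(S^j_t,N^j_t)\to(S_t,N_t)$ a.s.\ for every $t$ in a set $I_0\subset I'$ of full
measure. In particular, $\dd t\,\PP_{S_t}=\rho$ on $I'\times\R^D$.

The processes $N^j$, $W^j$, $N^jW^j$ and
$W^j_tW_t^{j\top}-(t+\frac12)\mathrm{Id}$ are martingales bounded in $L^{3/2}$.
Their limits are therefore martingales on $I_0$, for the filtration generated by
$(S_r,N_r,W_r)_{r\in I_0}$. Pass to the usual augmentation of this filtration, and
replace $N$ by its right limits along a countable dense subset of $I_0$. This
changes $N_t$ with positive probability for at most countably many $t\in I_0$.
Then $W$ is a Brownian motion, and $N$ is a square integrable c\`adl\`ag martingale
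orthogonal to $W$. Since $N^j$ is constant before $-1/j$ and after $T+1/j$, the
martingale $N$ is constant for $t<0$ and for $t\ge T$.

\emph{Step 3.} The integrands $H_i(r,S^j_r)$ converge to $H_i(r,S_r)$ in
$L^2(\dd r\otimes\PP)$. The stochastic integrals in \eqref{res} then converge in
probability. To see this, replace the integrands by their averages over
$[r-\delta,r]$ and integrate by parts; the error is small uniformly in $j$ by
It\^o's isometry. By Fatou's lemma, the bound \eqref{res} holds for $(S,N,W)$ at
a.e.\ $s<t$. Let $(H_1,H_2)\to(B,\Sigma)$ in $L^2(\rho)$. Since
$\dd t\,\PP_{S_t}=\rho$, we obtain
\[
S_t=S_s+\int_s^tB(r,S_r)\,\dd r+\int_s^t\Sigma(r,S_r)\,\dd W_r+e(N_t-N_s)
\]
for a.e.\ $s<t$. For a fixed such $s<0$, the right side defines the required
c\`adl\`ag version of $S$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{Al} W. K. Allard, An integrality theorem and a regularity theorem for
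surfaces whose first variation with respect to a parametric elliptic integrand
is controlled, \emph{Proc. Sympos. Pure Math.} 44 (1986).

\bibitem{ABG} A. Arapostathis, V. S. Borkar and M. K. Ghosh, \emph{Ergodic
Control of Diffusion Processes}, Cambridge University Press, 2012.

\bibitem{BGM} K. Bahlali, B. Gherbal and B. Mezerdi, Existence of optimal
controls for systems driven by FBSDEs, \emph{Systems Control Lett.} 60 (2011).

\bibitem{BKMM} K. Bahlali, O. Kebiri, B. Mezerdi and A. Mtiraoui, Existence of
an optimal control for a coupled FBSDE with a non degenerate diffusion
coefficient, arXiv:1702.00194.

\bibitem{BMM} K. Bahlali, M. Mezerdi and B. Mezerdi, On the relaxed mean-field
stochastic control problem, \emph{Stoch. Dyn.} 18 (2018).

\bibitem{BLPS} M. Beiglb\"ock, G. Lowther, G. Pammer and W. Schachermayer,
Faking Brownian motion with continuous Markov martingales, \emph{Finance
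Stoch.} 28 (2024).

\bibitem{BKR} V. I. Bogachev, N. V. Krylov and M. R\"ockner, On regularity of
transition probabilities and invariant measures of singular diffusions under
minimal conditions, \emph{Comm. Partial Differential Equations} 26 (2001).

\bibitem{BG} V. S. Borkar and M. K. Ghosh, Controlled diffusions with
constraints, \emph{J. Math. Anal. Appl.} 152 (1990).

\bibitem{BS} G. Brunick and S. Shreve, Mimicking an It\^o process by a solution
of a stochastic differential equation, \emph{Ann. Appl. Probab.} 23 (2013).

\bibitem{BLRT} R. Buckdahn, B. Labed, C. Rainer and L. Tamer, Existence of an
optimal control for stochastic control systems with nonlinear cost functional,
\emph{Stochastics} 82 (2010).

\bibitem{BLP} R. Buckdahn, J. Li and S. Peng, Mean-field backward stochastic
differential equations and related partial differential equations,
\emph{Stochastic Process. Appl.} 119 (2009).

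\bibitem{CD} R. Carmona and F. Delarue, Forward-backward stochastic differential
equations and controlled McKean--Vlasov dynamics, \emph{Ann. Probab.} 43 (2015).

\bibitem{CW} R. R. Coifman and G. Weiss, \emph{Analyse harmonique
non-commutative sur certains espaces homog\`enes}, Lecture Notes in Math. 242,
Springer, 1971.

\bibitem{DR} G. De Philippis and F. Rindler, On the structure of
$\mathcal A$-free measures and applications, \emph{Ann. of Math.} 184 (2016).

\bibitem{DPT} M. F. Djete, D. Possama\"{\i} and X. Tan, McKean--Vlasov optimal
control: limit theory and equivalence between different formulations,
\emph{Math. Oper. Res.} 47 (2022).

\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz, Elimination of
randomization in certain statistical decision procedures and zero-sum two-person
games, \emph{Ann. Math. Statist.} 22 (1951).

\bibitem{EH} N. El Karoui and S.-J. Huang, A general result of existence and
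uniqueness of backward stochastic differential equations, in \emph{Backward
Stochastic Differential Equations}, Pitman Res. Notes Math. 364, 1997.

\bibitem{ENJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e,
Compactification methods in the control of degenerate diffusions: existence of
an optimal control, \emph{Stochastics} 20 (1987).

\bibitem{FR} E. B. Fabes and N. M. Rivi\`ere, Singular integrals with mixed
homogeneity, \emph{Studia Math.} 27 (1966).

\bibitem{Fi} A. Figalli, Existence and uniqueness of martingale solutions for
SDEs with rough or degenerate coefficients, \emph{J. Funct. Anal.} 254 (2008).

\bibitem{Gy} I. Gy\"ongy, Mimicking the one-dimensional marginal distributions
of processes having an It\^o differential, \emph{Probab. Theory Related Fields}
71 (1986).

\bibitem{HL} U. G. Haussmann and J.-P. Lepeltier, On the existence of optimal
controls, \emph{SIAM J. Control Optim.} 28 (1990).

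\bibitem{Hu} Z. Huang, Optimal control of mean-field FBSDEs and classical
solutions of the related generalized HJB equations, arXiv:2610.18015.

\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer,
1995.

\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer,
1980.

\bibitem{L17} D. Lacker, Limit theory for controlled McKean--Vlasov dynamics,
\emph{SIAM J. Control Optim.} 55 (2017).

\bibitem{Ph} R. R. Phelps, \emph{Lectures on Choquet's Theorem}, 2nd ed.,
Springer, 2001.

\bibitem{Tr} D. Trevisan, Well-posedness of multidimensional diffusion processes
with weakly differentiable coefficients, \emph{Electron. J. Probab.} 21 (2016).

\bibitem{Z} L. Zhang, Stochastic recursive optimal control of McKean--Vlasov
type: a viscosity solution approach, arXiv:2307.00983.

\end{thebibliography}

\end{document}
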